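# Stagnation and grid-independent convergence of conjugate gradient methods for monotone nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For a symmetric eigenvalue problem with monotone dependence on the spectral parameter, the locally optimal preconditioned conjugate gradient method can update the parameter either after the Rayleigh–Ritz step or inside it. We show that this choice decides whether there is an error estimate independent of the matrix order $N$ and of the smoothness of the nonlinearity. We assume that the smallest eigenvalue is simple, that the initial approximation lies below the second eigenvalue, and that the preconditioner does not depend on the parameter. The first variant can stagnate for $N-3$ steps, with fixed spectral gap and fixed preconditioner quality, on problems that steepest descent solves at a rate independent of $N$. The second variant always converges linearly at a rate determined by the gap and the preconditioner quality. If the matrix function is monotone in the Loewner order, its exact worst-case convergence factor is $1-1/\kappa$, where $\kappa$ is an effective condition number. This factor does not improve when all earlier search directions are kept.

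**Key Words** symmetric nonlinear eigenvalue problem, preconditioning, conjugate gradient method, nonlinear Arnoldi method, grid-independent estimate

**AMS(MOS) subject classification** 65F15, 65H17, 65N25

## 1 Introduction

Discretized elliptic eigenvalue problems $Au=\lambda Bu$ are often solved by minimizing the Rayleigh quotient over small trial subspaces. Preconditioned steepest descent uses the current vector and its preconditioned residual. The locally optimal conjugate gradient method [6] adds the previous vector. A larger subspace can only lower the minimum, so the grid-independent estimates known for gradient methods [3], [7] pass at once to the conjugate gradient method.

Solov′ëv [11] extended these methods to problems $A(\lambda)u=\lambda B(\lambda)u$ whose Rayleigh quotient is nonincreasing in the parameter. His methods PSDM and PCGM freeze the parameter, perform a linear Rayleigh–Ritz step, and then find the new parameter from a scalar equation. He proved convergence for continuous dependence on the parameter. His convergence factor, however, contains a term proportional to the Lipschitz constants of $A$ and $B$, and it may exceed one.

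In this setting a vector that is better for the frozen problem may be worse after the update. We therefore ask the following question.

*Is it still safe to add the previous vector? That is, does the conjugate gradient method have a convergence rate that depends only on the spectral gap and the quality of the preconditioner?*

The question also concerns the variant in which the projected *nonlinear* problem is solved at each step [8], [12], [1], and the nonlinear Arnoldi method [13]. Szyld and Xue [12] studied global and asymptotic convergence of a conjugate gradient method for smooth problems. Benner and Liang [1] obtained global convergence and a local asymptotic rate of the locally optimal method for matrix polynomials. Effenberger and Kressner [4] bounded the asymptotic factor of residual inverse iteration. These rates describe the final phase of the iteration for a smooth problem. We know of no estimate for methods with memory that is uniform in the nonlinearity.

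We answer the question for a parameter-independent preconditioner and an initial value between the first two eigenvalues.

1. For PCGM the answer is negative. There are problems of every order $N\ge4$ with $B=I$, $I\le A(\mu)\le64I$, $\lambda_1=1$ and $\lambda_2=4/3$ on which its error stays between $0.039$ and $0.051$ for $N-3$ steps (Theorem 8).
2. For the variant with a nonlinear Rayleigh–Ritz step the answer is positive, and continuity in the parameter suffices (Theorem 11).
3. If $A(\mu)-\mu B(\mu)$ is nonincreasing as a matrix function, the exact worst-case factor of this variant is $1-1/\kappa$, with $\kappa$ defined in (13). The same is true for every rule of keeping or discarding old directions (Theorems 12 and 14). Thus the $\sqrt\kappa$ acceleration familiar from Krylov methods cannot hold uniformly for these iterations.

The main tool is a determinant attached to the whole trial subspace. It is unchanged when the residual is added, does not increase when the parameter is updated, and contracts when a direction is discarded. Determinants serve as potentials in a different way in quasi-Newton theory [2]. The loss of acceleration has a counterpart in convex minimization [9].

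Section 2 states the problem, and Section 3 studies the determinant. Section 4 defines the methods. The stagnation example is given in Section 5, the error estimates in Section 6, and the proof of sharpness in Section 7.

## 2 Formulation of the problem

Let $H=\mathbb R^N$ have the scalar product $(.,.)$ and the norm $\|.\|$, and let $\Lambda\subset(0,\infty)$ be an open interval. Inequalities between symmetric matrices refer to their quadratic forms. Following [11], we consider the problem
$$A(\lambda)u=\lambda B(\lambda)u,\qquad \lambda\in\Lambda,\quad u\in H\setminus\{0\},\tag{1}$$
under these conditions:

(a) $A(\mu)$ and $B(\mu)$ are symmetric and positive definite for $\mu\in\Lambda$;

(b) they are continuous in $\mu$;

(c) $R(\mu,v)=(A(\mu)v,v)/(B(\mu)v,v)$ is nonincreasing in $\mu$ for each $v\ne0$;

(d) there are $\eta_-,\eta_+\in\Lambda$ with $\eta_-\le R(\eta_-,v)$ and $R(\eta_+,v)\le\eta_+$ for all $v\neq0$.

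Let $\gamma_1(\mu)\le\dots\le\gamma_N(\mu)$ be the eigenvalues of the linear problem $A(\mu)u=\gamma B(\mu)u$. They are continuous and nonincreasing in $\mu$. Problem (1) has $N$ eigenvalues $\lambda_1\le\dots\le\lambda_N$, and $\lambda_i$ is the unique root of $\mu=\gamma_i(\mu)$ [11, Lemma 5 and Theorem 8]. We assume that $\lambda_1<\lambda_2$ and denote an eigenvector for $\lambda_1$ by $u_1$.

Put $T(\mu)=A(\mu)-\mu B(\mu)$. For $v\ne0$, the strictly increasing function $\mu-R(\mu,v)$ has a unique root $p(v)$, called the Rayleigh functional. Hence
$$\operatorname{sign}(T(\mu)v,v)=\operatorname{sign}(p(v)-\mu).\tag{2}$$
It follows that $p$ is continuous and that $\min p=p(u_1)=\lambda_1$.

In Theorem 12 we also use the condition

(e) $T(\mu)\ge T(\eta)$ for $\lambda_1\le\mu<\eta<\lambda_2$.

It holds if $A$ is nonincreasing and $B$ is nondecreasing, as for the elastically loaded string in [11, Section 8].

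The preconditioner is a symmetric positive definite matrix $C$ that does not depend on $\mu$. Let $\delta_0,\delta_1$ be positive continuous functions such that
$$\delta_0(\mu)C\le A(\mu)\le\delta_1(\mu)C.$$
Denote the eigenvalues of $C^{-1}T(\mu)$ by $t_1(\mu)\le\dots\le t_N(\mu)$. For $\mu\in[\lambda_1,\lambda_2)$ we use three measures of the error:
$$E(\mu)=\frac{\mu}{\gamma_1(\mu)}-1,\qquad \varepsilon(\mu)=-t_1(\mu),\qquad \omega(\mu)=\frac{\varepsilon(\mu)}{t_2(\mu)}.$$

**Lemma 1** *For $\mu\in[\lambda_1,\lambda_2)$ we have $E(\mu)\ge(\mu-\lambda_1)/\lambda_1$ and*
$$\delta_0(\mu)E(\mu)\le\varepsilon(\mu)\le\delta_1(\mu)E(\mu),\qquad \delta_0(\mu)\Bigl(1-\frac{\mu}{\lambda_2}\Bigr)\le t_2(\mu)\le t_N(\mu)\le\delta_1(\mu).$$
*If $p(v)=\mu$, then the angle between the lines spanned by $v$ and $u_1$, in the scalar product $(C.,.)$, is at most $2\sqrt{\omega(\mu)}$.*

**Proof** Monotonicity gives $\gamma_1(\mu)\le\lambda_1$ and $\gamma_2(\mu)\ge\lambda_2$. Write
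$$(T(\mu)v,v)=\bigl(1-\mu/R(\mu,v)\bigr)(A(\mu)v,v).$$
The first factor has minimum $-E(\mu)$ and is less than one. On a suitable hyperplane it is at least $1-\mu/\gamma_2(\mu)$. The minimax principle now gives the inequalities.

If $(T(\mu)y,y)\le0$, then the angle between the line of $y$ and the first eigenvector of $C^{-1}T(\mu)$ has squared tangent at most $\omega(\mu)$. By (2), this applies to both $v$ and $u_1$. □

Our examples are built from finite sequences of matrices.

**Lemma 2** *Let $A_0\le\dots\le A_L$ be positive definite, and let $\mu_0>\dots>\mu_L>0$. There is an infinitely differentiable nonincreasing matrix function $A$ on $\Lambda=(0,\infty)$ with $A(\mu_n)=A_n$, which is constant for $\mu\ge\mu_0$ and for $\mu\le\mu_L$. Together with $B=I$ it satisfies* (a)–(e).

**Proof** Take a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put
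$$A(\mu)=A_0+\sum_{n=0}^{L-1}\chi\Bigl(\frac{\mu_n-\mu}{\mu_n-\mu_{n+1}}\Bigr)(A_{n+1}-A_n).$$
Condition (d) follows from $A_0\le A(\mu)\le A_L$. The other assertions are immediate. □

## 3 Auxiliary results

Let $\mathcal L$ be the set of nonsingular symmetric matrices of order $N$ with exactly one negative eigenvalue. We write the eigenvalues of $T\in\mathcal L$ as $-\varepsilon<0<t_2\le\dots\le t_N$. For $0<\alpha<t_2$ the matrix
$$J=T(T-\alpha I)^{-1}=I+\alpha(T-\alpha I)^{-1}=(I-\alpha T^{-1})^{-1}$$
is positive definite, since its eigenvalues are $\varepsilon/(\varepsilon+\alpha)$ and $t_i/(t_i-\alpha)$, $i\ge2$. Let $J|_V$ denote the compression of $J$ to a subspace $V$, that is, the matrix of its quadratic form in an orthonormal basis of $V$. Define
$$\Psi(T,V,\alpha)=\Bigl(1+\frac{\varepsilon}{\alpha}\Bigr)\det J|_V .$$

**Lemma 3** *Let $T,T'\in\mathcal L$, $T\le T'$, and $0<\alpha<t_2(T)$. Then $\Psi(T',V,\alpha)\le\Psi(T,V,\alpha)$ for every subspace $V$.*

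**Proof** For $0\le s\le1$, the first eigenvalue of $T_s=T+s(T'-T)$ is negative and the second exceeds $\alpha$. Thus $T_s-\alpha I$ is invertible, and
$$\frac{d}{ds}(T_s-\alpha I)^{-1}=-(T_s-\alpha I)^{-1}(T'-T)(T_s-\alpha I)^{-1}\le0.$$
Hence $0<J'\le J$. Since also $\varepsilon'\le\varepsilon$, the assertion follows. □

We call a subspace $V$ *tangent to $T$ at $u$* if $0\ne u\in V$ and $Tu\perp V$. In this case $(Tu,u)=0$, and
$$(Ty,y)\ge0\quad\text{for all } y\perp Tu.\tag{3}$$
Indeed, a vector $y$ violating (3) would span with $u$ a plane on which the form of $T$ is nonpositive. This contradicts $t_2>0$.

In the next three lemmas, $T\in\mathcal L$ and $0<\alpha<t_2$.

**Lemma 4** *If $V$ is tangent to $T$ at $u$ and $W=V+\operatorname{span}\{Tu\}$, then*
$$\Psi(T,W,\alpha)=\Psi(T,V,\alpha).$$

**Proof** Scale $u$ so that $w=Tu$ has norm one. An orthonormal basis of $V$ together with $w$ is an orthonormal basis of $W$. Its Gram determinant in the scalar product $(J.,.)$ does not change when $w$ is replaced by
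$$\tilde w=w-\alpha u=(T-\alpha I)u.$$
Now $J\tilde w=w$. Therefore $(J\tilde w,v)=0$ for $v\in V$, and $(J\tilde w,\tilde w)=(w,w-\alpha u)=1$. This gives $\det J|_W=\det J|_V$. □

**Lemma 5** *If $W$ is tangent to $T$ at $u$ and $u\in V\subset W$, then*
$$\Psi(T,V,\alpha)\le\Bigl(1-\frac{\alpha}{t_N}\Bigr)^{\dim W-\dim V}\Psi(T,W,\alpha).$$

**Proof** Every subspace between $V$ and $W$ is tangent at $u$, so it suffices to treat codimension one. Let $z\in W$ be a unit vector orthogonal to $V$. By Cramer's rule,
$$\frac{\det J|_V}{\det J|_W}=\bigl((J|_W)^{-1}z,z\bigr)=\max_{v\in W}\bigl[2(z,v)-(Jv,v)\bigr]\le(J^{-1}z,z)=1-\alpha(T^{-1}z,z).$$
We have $z\perp Tu$ because $z\in W$. The vector $y=T^{-1}z$ is also orthogonal to $Tu$, because $z\perp u$. By (3), the Cauchy–Schwarz inequality applies to the form of $T$ on these vectors:
$$1=(Ty,z)^2\le(Ty,y)(Tz,z)\le(T^{-1}z,z)\,t_N.$$
The two inequalities prove the lemma. □

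**Lemma 6** *Let $V$ be tangent to $T$ at $u$, and let $\dim V=j$. Then*
$$\frac{\varepsilon}{\alpha}\Bigl(1-\frac{\alpha}{t_N}\Bigr)^{-j}\le\Psi(T,V,\alpha)\le\frac{\varepsilon}{\alpha}\Bigl(1-\frac{\alpha}{t_2}\Bigr)^{-j}.\tag{4}$$
*Moreover, $\Psi(T,V,\alpha)$ is nonincreasing in $\alpha$ for $0<\alpha\le t_2/(j+1)$.*

**Proof** Let $a_i=1/t_{i+1}$, $1\le i\le N-1$, be the positive eigenvalues of $T^{-1}$. If $z\in V^\perp$, then $T^{-1}z\perp Tu$, so $(T^{-1}z,z)\ge0$ by (3). Equality holds for the nonzero vector $z=Tu\in V^\perp$. Hence $T^{-1}|_{V^\perp}$ has eigenvalues $b_1\ge\dots\ge b_{N-j}=0$. Cauchy's interlacing theorem [5] gives
$$a_{i+j}\le b_i\le a_i,\qquad 1\le i\le N-j-1.\tag{5}$$
Jacobi's identity for complementary minors [5] reads $\det J|_V=\det J\cdot\det(J^{-1}|_{V^\perp})$. It yields
$$\Psi(T,V,\alpha)=\frac{\varepsilon}{\alpha}\,\Pi(\alpha),\qquad \Pi(\alpha)=\frac{\prod_{i=1}^{N-j-1}(1-\alpha b_i)}{\prod_{i=1}^{N-1}(1-\alpha a_i)}.$$
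The function $\phi(x)=x/(1-\alpha x)$ increases on $[0,1/t_2]$, and $(\log\Pi)'=\sum\phi(a_i)-\sum\phi(b_i)$. By (5),
$$\frac{j}{t_N-\alpha}\le\sum_{i=N-j}^{N-1}\phi(a_i)\le(\log\Pi)'(\alpha)\le\sum_{i=1}^{j}\phi(a_i)\le\frac{j}{t_2-\alpha}.$$
Integration from $\Pi(0)=1$ gives (4). Finally, the logarithmic derivative of $\Psi$ is at most $-1/\alpha+j/(t_2-\alpha)$, which is nonpositive for $\alpha\le t_2/(j+1)$. □

## 4 Preconditioned iterative methods

Both methods start from a vector $u^0\ne0$ and the value $\mu^0=p(u^0)$. They use the preconditioned residuals
$$w^n=C^{-1}T(\mu^n)u^n.$$
The scaling of the iterates plays no role and is omitted.

**Method 1. PCGM: Preconditioned Conjugate Gradient Method** [11].

*For $n=0,1,\dots$, do:*

(1) *Put $W_{n+1}=\operatorname{span}\{u^{n-1},u^n,w^n\}$, where $u^{-1}=0$.*

(2) *Find $u^{n+1}$ minimizing $R(\mu^n,v)$ over $v\in W_{n+1}\setminus\{0\}$.*

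(3) *Put $\mu^{n+1}=p(u^{n+1})$.*

If $u^{n-1}$ is left out in step (1), we obtain the steepest descent method PSDM.

**Method 2. NPM: Nonlinear Projection Method.**

*Put $V_0=\operatorname{span}\{u^0\}$. For $n=0,1,\dots$, do:*

(1) *Put $W_{n+1}=V_n+\operatorname{span}\{w^n\}$.*

(2) *Find $u^{n+1}$ minimizing $p(v)$ over $v\in W_{n+1}\setminus\{0\}$, and put $\mu^{n+1}=p(u^{n+1})$.*

(3) *Choose any subspace $V_{n+1}$ with $u^{n+1}\in V_{n+1}\subset W_{n+1}$.*

NPM is a common description of known methods. The choice $V_{n+1}=\operatorname{span}\{u^n,u^{n+1}\}$ gives the locally optimal method of [8], [12], [1], which we call NCGM. The choice $V_{n+1}=W_{n+1}$ gives the nonlinear Arnoldi method [13] for the smallest eigenvalue with the preconditioner $C$. Other choices describe its restarted versions.

In step (2) of NPM, $\mu^{n+1}$ is the root of the scalar equation
$$\mu=\min_{v\in W_{n+1}\setminus\{0\}}R(\mu,v).$$
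Thus PCGM minimizes before solving a scalar equation, while NCGM places the minimization inside that equation.

When $\lambda_1<\mu^0<\lambda_2$, we measure the preconditioner quality and the gap by
$$d=\min_{\mu\in[\lambda_1,\mu^0]}\frac{\delta_0(\mu)}{\delta_1(\mu)},\qquad g=1-\frac{\mu^0}{\lambda_2}.$$

The substitution $v\mapsto C^{1/2}v$ replaces $A$ and $B$ by $C^{-1/2}AC^{-1/2}$ and $C^{-1/2}BC^{-1/2}$, and the preconditioner by $I$. It preserves $\mu^n$, $\gamma_i$ and $t_i$. We may therefore take $C=I$ in the proofs.

**Lemma 7** *Let $C=I$ and $\mu^0<\lambda_2$. The values $\mu^n$ of* NPM *do not increase. If $\mu^n>\lambda_1$, then $T_n=T(\mu^n)$ belongs to $\mathcal L$, the subspaces $V_n$ and (for $n\ge1$) $W_n$ are tangent to $T_n$ at $u^n$, and $\dim W_{n+1}=\dim V_n+1$.*

**Proof** The first assertion follows from $u^n\in W_{n+1}$, and $T_n\in\mathcal L$ follows from Lemma 1. By (2) we have $(T_nu^n,u^n)=0$, which proves tangency for $n=0$. For $n\ge1$, (2) also shows that the form of $T_n$ is nonnegative on $W_n$. Since it vanishes at $u^n$, we get $T_nu^n\perp W_n$. In particular, the nonzero vector $w^n$ is orthogonal to $V_n$. □

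For PCGM the residual need not be orthogonal to $u^{n-1}$, so Lemma 4 does not apply. The next section shows the consequence.

## 5 Stagnation of the conjugate gradient method

**Theorem 8** *For every $N\ge4$ there is a problem* (1) *satisfying* (a)–(e), *with an infinitely differentiable nonincreasing function $A$ and*
$$B=C=I,\qquad I\le A(\mu)\le64I,\qquad\lambda_1=1,\qquad\lambda_2=4/3,$$
*and there is an initial vector for which* PCGM *gives*
$$0.039<\mu^n-\lambda_1<0.051,\qquad n=0,1,\dots,N-3.$$
*For $1\le n\le N-3$, the angle between the lines spanned by $u^n$ and $u_1$ equals $\arctan(1/10)$.*

**Proof** *Construction.* Let $f,e_0,\dots,e_{N-2}$ be an orthonormal basis of $H$. Introduce the positive definite matrices
$$\Sigma_0=\begin{pmatrix}2.015&1\\1&1.01\end{pmatrix},\qquad\Sigma=\begin{pmatrix}50&-5&1\\-5&4&1\\1&1&1.01\end{pmatrix},$$
where all decimals are exact. The leading minors of $\Sigma$ are $50$, $175$ and $112.75$. Choose $1.1=\sigma_0>\sigma_1>\dots>\sigma_{N-3}=1$. In the basis $e_0,\dots,e_{N-2}$ put
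$$S_0=\sigma_0\Sigma_0\oplus\tfrac13I_{N-3},\qquad S_n=63I_{n-1}\oplus\sigma_n\Sigma\oplus\tfrac13I_{N-3-n},\quad1\le n\le N-3.$$
The block $\sigma_n\Sigma$ acts on $e_{n-1},e_n,e_{n+1}$.

*Monotonicity.* Consider
$$D=(63\oplus\Sigma)-(1.1\,\Sigma\oplus\tfrac13)=\begin{pmatrix}8&5.5&-1.1&0\\5.5&45.6&-6.1&1\\-1.1&-6.1&2.889&1\\0&1&1&1.01-\frac13\end{pmatrix}.$$
Lower the last diagonal entry to $2/3$ and eliminate the last variable. The Schur complement is
$$\begin{pmatrix}8&5.5&-1.1\\5.5&44.1&-7.6\\-1.1&-7.6&1.389\end{pmatrix},$$
with leading minors $8$, $322.55$ and $24.54095$. Hence $D>0$.

For $1\le n\le N-4$, the difference $S_{n+1}-S_n$ is supported on $e_{n-1},\dots,e_{n+2}$, where it is at least $D$. The difference $S_1-S_0$ is supported on $e_0,e_1,e_2$. There it is at least the trailing $3\times3$ block of $D$, because $\Sigma_0$ does not exceed the trailing $2\times2$ block of $\Sigma$. Since also $\Sigma_0\ge\frac13I$ and $1.1\operatorname{tr}\Sigma<63$, we obtain
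$$\tfrac13I\le S_0\le S_1\le\dots\le S_{N-3}\le63I.\tag{6}$$

Put $A_n=I+(0\oplus S_n)$, where the zero block corresponds to $f$, and
$$\mu_0=1+\frac{5.15\,\sigma_0}{113},\qquad\mu_n=1+\frac{4\sigma_n}{101},\quad1\le n\le N-3.$$
Then $1.051>\mu_0>\mu_1>\dots>\mu_{N-3}>1.039$. Define $A(\mu)$ by Lemma 2. By (6), $I\le A(\mu)\le64I$, $\gamma_1(\mu)=1$, and $\gamma_2(\mu)\ge4/3$, with equality for $\mu\ge\mu_0$. Hence $\lambda_1=1$, $u_1=f$ and $\lambda_2=4/3$.

Every second Ritz value of $A(\mu)$ is at least $4/3$. A Ritz vector with Ritz value below $4/3$ is therefore, up to scaling, the unique minimizer in step (2) of PCGM.

*The iterates.* Put $v_j=10f+e_j$. Then $(v_i,v_j)=100$ for $i\ne j$, and $\|v_j\|^2=101$. For $1\le n\le N-3$ we have $R(\mu_n,v_n)=\mu_n$, so
$$p(v_n)=\mu_n.\tag{7}$$

Start from $u^0=3v_1-2v_0=10f-2e_0+3e_1$. We have $\|u^0\|^2=113$ and
$$(A_0-I)u^0=1.03\,\sigma_0(e_1-e_0)=1.03\,\sigma_0(v_1-v_0).$$
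It follows that $\mu^0=\mu_0$ and $W_1=\operatorname{span}\{v_0,v_1\}$. Since $(A_0-I)v_1=\sigma_0(e_0+1.01e_1)$, we get
$$((A_0-I)v_1,v_j)=\frac{\sigma_0}{100}(v_1,v_j),\qquad j=0,1.$$
Thus $v_1$ is a Ritz vector with Ritz value $1+\sigma_0/100<4/3$. So $u^1=v_1$ up to scaling, and $\mu^1=\mu_1$ by (7).

Now let $1\le n\le N-4$, and suppose that
$$u^n=v_n,\qquad\mu^n=\mu_n,\qquad\operatorname{span}\{u^{n-1},u^n\}=\operatorname{span}\{v_{n-1},v_n\}.$$
We have just proved this for $n=1$. The entries of the second column of $\Sigma$ sum to zero, so
$$(A_n-I)v_n=\sigma_n(-5v_{n-1}+4v_n+v_{n+1}).$$
Hence $W_{n+1}=\operatorname{span}\{v_{n-1},v_n,v_{n+1}\}$. The third column of $\Sigma$ gives
$$((A_n-I)v_{n+1},v_j)=\frac{\sigma_n}{100}(v_{n+1},v_j),\qquad j=n-1,n,n+1.$$
As before, $u^{n+1}=v_{n+1}$ and $\mu^{n+1}=\mu_{n+1}$. Induction completes the proof. □

Each of these Rayleigh–Ritz steps divides the frozen error by about four, and the parameter update restores it almost entirely. The Lipschitz constant of $A$ grows with $N$, so the example does not contradict the theorems of [11]. It shows that the dependence on the nonlinearity cannot be removed from a grid-independent estimate for PCGM.

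**Remark 9** On the problems of Theorem 8, and from the same initial vector, PSDM converges linearly at a rate independent of $N$. The stagnation is thus caused by adding $u^{n-1}$.

**Proof** The values $\mu^n$ of PSDM do not increase [11, Theorem 18]. Write $u^n=f+x$ with $0\ne x\perp f$, and $A(\mu^n)=I+(0\oplus S)$ with $\frac13I\le S\le63I$. The trial subspace is spanned by $f+x$ and $Sx$. Its smallest Ritz value is $1+\nu$ with $0\le\nu<1/3$, so the next iterate can be scaled to $f+x-\tau Sx$. With $s_j=(S^jx,x)$, the Ritz condition gives
$$\tau=\frac{s_2-\nu s_1}{s_3-\nu s_2}.$$
From $S\le63I$ and $s_2^2\le s_1s_3$ we get $1/63\le\tau\le s_1/s_2$. Hence
$$\|x-\tau Sx\|^2\le s_0-\tau s_1\le\bigl(1-\tfrac1{189}\bigr)\|x\|^2.$$
It remains to note that $\mu^n-1\le63\|x\|^2$. □

**Remark 10** The length of the stagnation has the largest possible order. Let $B=C=I$, let $A$ be nonincreasing with $I\le A(\mu)\le64I$, and let $\lambda_1<\mu^0<\lambda_2$. Then PCGM satisfies
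$$dg\sum_{n\ge0}(\mu^n-\lambda_1)\le\mu^0-\lambda_1+63N.$$

**Proof** The one-step estimate of [3], quoted in [11, Lemma 12], implies
$$dg(\mu^n-\lambda_1)\le\mu^n-R(\mu^n,u^{n+1}).$$
Since $\mu^{n+1}=R(\mu^{n+1},u^{n+1})\le\mu^n$, the right side is at most $\mu^n-\mu^{n+1}+\operatorname{tr}\bigl(A(\mu^{n+1})-A(\mu^n)\bigr)$. Summation gives the result. □

## 6 Error estimates of iterative methods

We now prove the main positive results. If $\mu^n=\lambda_1$, the estimates below are trivial. In the proofs we therefore assume $\mu^n>\lambda_1$, so that Lemma 7 applies at all steps up to $n$. We take $C=I$ and write $j_n=\dim V_n$.

**Theorem 11** *Assume* (a)–(d) *and $\lambda_1<\mu^0<\lambda_2$. Let $\mu^n$ be computed by* NPM *with a parameter-independent preconditioner and with $\dim W_n\le k$ for all $n$. Suppose that $t_N(\mu)/t_2(\mu)\le\kappa_0$ on $(\lambda_1,\mu^0]$. Then, for $n\geq0$,*
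$$\omega(\mu^n)\le4\Bigl(1-\frac1{(k+1)\kappa_0}\Bigr)^{n+1}\omega(\mu^0).\tag{8}$$
*One may take $\kappa_0=1/(dg)$. In particular,* NCGM *satisfies*
$$\frac{\mu^n-\lambda_1}{\lambda_1}\le\frac4{d^2g}\Bigl(1-\frac{dg}{4}\Bigr)^{n+1}\frac{\mu^0-\gamma_1(\mu^0)}{\gamma_1(\mu^0)}.\tag{9}$$

**Proof** Put $\theta=1-1/((k+1)\kappa_0)$ and
$$\Phi(T,V)=\inf_{0<\alpha<t_2(T)}\Psi(T,V,\alpha).$$
For $c>0$ we have $\Psi(cT,V,c\alpha)=\Psi(T,V,\alpha)$, and so $\Phi(cT,V)=\Phi(T,V)$.

Let $1\le i\le n$. By (2), $(T_{i-1}v,v)\ge0$ implies $(T_iv,v)\ge0$. We use the S-lemma [10]: if a real quadratic form $Q$ takes a positive value, and a quadratic form $Q'$ is nonnegative wherever $Q$ is, then $Q'\ge cQ$ for some $c\ge0$. It gives $T_i\ge cT_{i-1}$. Here $c>0$, because $T_i$ has a negative eigenvalue. Lemmas 3 and 4 now yield
$$\Phi(T_i,W_i)\le\Phi(cT_{i-1},W_i)=\Phi(T_{i-1},W_i)=\Phi(T_{i-1},V_{i-1}).\tag{10}$$

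For a subspace of dimension at most $k$ that is tangent to $T_i$, Lemma 6 allows us to restrict the infimum defining $\Phi$ to
$$t_2(\mu^i)/(k+1)\le\alpha<t_2(\mu^i).\tag{11}$$
On this interval $1-\alpha/t_N(\mu^i)\le\theta$. Hence Lemma 5 gives
$$\Phi(T_i,V_i)\le\theta^{\,j_{i-1}+1-j_i}\,\Phi(T_i,W_i).$$
Combining this with (10) for $i=1,\dots,n$ and using $j_0=1$, we obtain
$$\Phi(T_n,V_n)\le\theta^{\,n+1-j_n}\,\Phi(T_0,V_0).\tag{12}$$

The lower bound in (4), on the interval (11) with $i=n$, gives $\Phi(T_n,V_n)\ge\omega(\mu^n)\theta^{-j_n}$. The upper bound in (4), with $\alpha=t_2(\mu^0)/2$, gives $\Phi(T_0,V_0)\le4\omega(\mu^0)$. Substitution into (12) proves (8).

By Lemma 1, $t_N/t_2\le1/(dg)$ on $(\lambda_1,\mu^0]$, and
$$\omega(\mu^n)\ge d\,\frac{\mu^n-\lambda_1}{\lambda_1},\qquad\omega(\mu^0)\le\frac{E(\mu^0)}{dg}.$$
Taking $k=3$ gives (9). □

Under condition (e), the factor $k+1$ disappears and the trial subspaces may have any dimension.

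**Theorem 12** *Assume* (a)–(e) *and $\lambda_1<\mu^0<\lambda_2$. Let $\kappa>1$ satisfy*
$$t_N(\lambda_1)/t_2(\mu^0)\le\kappa.\tag{13}$$
*Then* NPM, *with a parameter-independent preconditioner and any choice of the subspaces $V_n$, satisfies*
$$\varepsilon(\mu^n)\le\mathrm e\,\Bigl(1+\frac n\kappa\Bigr)\Bigl(1-\frac1\kappa\Bigr)^n\varepsilon(\mu^0),\qquad n\ge0.\tag{14}$$

By Lemma 1, one may take $\kappa=\delta_1(\lambda_1)/(\delta_0(\mu^0)g)$, and $\mu^n-\lambda_1\le\lambda_1\varepsilon(\mu^n)/\delta_0(\mu^n)$.

**Proof** Let $n\ge1$, $m=t_2(\mu^0)$ and $M=\kappa m$. By (e), $T_0\le T_1\le\dots\le T_n\le T(\lambda_1)$. Hence the positive eigenvalues of all $T_i$ lie in $[m,M]$. Fix $0<\alpha<m$. Lemmas 5, 3 and 4, in this order, give
$$\Psi(T_i,V_i,\alpha)\le\Bigl(1-\frac\alpha M\Bigr)^{j_{i-1}+1-j_i}\Psi(T_{i-1},V_{i-1},\alpha).$$
We combine these inequalities for $i=1,\dots,n$ and apply (4) at both ends. The dimension $j_n$ cancels, and we obtain
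$$\varepsilon(\mu^n)\le\frac{(1-\alpha/M)^{n+1}}{1-\alpha/m}\,\varepsilon(\mu^0).$$
For $\alpha=mn/(n+\kappa-1)$ the fraction equals
$$\Bigl(1+\frac1{n+\kappa-1}\Bigr)^n\Bigl(1+\frac n\kappa\Bigr)\Bigl(1-\frac1\kappa\Bigr)^n.$$
The first factor is at most $\mathrm e$, which proves (14). □

**Remark 13** Through the last assertion of Lemma 1, both theorems also bound the error of the eigenvector. The proof of (8) uses only the continuity of $p$, the sign rule (2), and the inclusion $T(\mu)\in\mathcal L$ for $\min p<\mu\le\mu^0$. Hence (8) holds for every real symmetric matrix function with these three properties, whether or not it has the form (1).

## 7 Sharpness of the error estimates

We show that the factor $1-1/\kappa$ in (14) cannot be lowered for any version of NPM.

**Theorem 14** *Let $\kappa>1$ and $0<\rho<1-1/\kappa$. There is $s\in(0,1/2)$ with the following property. For every $N\ge4$ there are a problem* (1) *with $B=C=I$ and an infinitely differentiable nonincreasing function $A$, and an initial vector, such that* (a)–(e) *and* (13) *hold, $\mu^0=1+s^2$, $\lambda_2=2$, and every version of* NPM *gives*
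$$\varepsilon(\mu^n)=(s+s^2)\rho^n,\qquad\mu^n-\lambda_1\ge s^2\rho^n,\qquad n=0,1,\dots,N-3.$$

**Proof** *Construction.* Choose $b$ with $1/(1-\rho)<b-1<\kappa$. Then $b-2>\rho(b-1)$, so we can fix $s\in(0,1/2)$ such that
$$b-2\ge\rho(1+s)(b-1+s),\qquad b-1+s\le\kappa(1-s^2).\tag{15}$$
For $0\le n\le N-3$ put
$$\mu_n=1+s^2\rho^n,\qquad\nu_n=1-s\rho^n,\qquad\varepsilon_n=\mu_n-\nu_n.$$

Let $e_{-1},e_0,\dots,e_{N-2}$ be an orthonormal basis, and let $H_n=\operatorname{span}\{e_{-1},\dots,e_n\}$. Define unit vectors $z_n\in H_n$ by
$$z_{-1}=e_{-1},\qquad z_n=\sqrt{\frac{b-\mu_n}{b-\nu_n}}\;z_{n-1}+\sqrt{\frac{\varepsilon_n}{b-\nu_n}}\;e_n.$$
Let $A_n$ act as $bI-(b-\nu_n)z_nz_n^\top$ on $H_n$ and as $2I$ on $H_n^\perp$. The plane $P_n=\operatorname{span}\{z_{n-1},e_n\}$ is invariant under $A_n$. In the basis $z_{n-1},e_n$ we have
$$A_n|_{P_n}=\begin{pmatrix}\mu_n&-\sqrt{\varepsilon_n(b-\mu_n)}\\-\sqrt{\varepsilon_n(b-\mu_n)}&b-\varepsilon_n\end{pmatrix}.\tag{16}$$

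*Monotonicity.* For $n\ge1$, the matrix $A_{n-1}$ acts as $\operatorname{diag}(\nu_{n-1},2)$ on $P_n$ and agrees with $A_n$ on $P_n^\perp$. The first diagonal entry of $(A_n-A_{n-1})|_{P_n}$ is positive. By (15), its determinant satisfies
$$(\mu_n-\nu_{n-1})(b-2)-\varepsilon_n(b-\nu_{n-1})\ge s\rho^{n-1}\bigl[b-2-\rho(1+s)(b-1+s)\bigr]\ge0.$$
Thus $A_{n-1}\le A_n$, and Lemma 2 defines $A(\mu)$. We have $\lambda_1=\nu_{N-3}\in(1-s,1)$, $\lambda_2=2$ and $\varepsilon(\mu_n)=\varepsilon_n$. Moreover,
$$t_N(\lambda_1)=b-\lambda_1\le b-1+s,\qquad t_2(\mu_0)=1-s^2,$$
so (13) follows from (15).

*The iterates.* Start from $u^0=z_{-1}$. We claim that, up to scaling of the vectors,
$$u^n=z_{n-1},\qquad\mu^n=\mu_n,\qquad V_n\subset H_{n-1},\qquad0\le n\le N-3.$$
For $n=0$ this follows from (16). Suppose it holds for some $n\le N-4$. By (16), $w^n$ is a nonzero multiple of $e_n$. Hence $z_n\in P_n\subset W_{n+1}\subset H_n$. For $v\in H_n$, the definitions give
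$$\bigl((A_{n+1}-\mu_{n+1}I)v,v\bigr)=(b-\mu_{n+1})\bigl(\|v\|^2-(v,z_n)^2\bigr).$$
By (2), $p(v)\ge\mu_{n+1}$ on $H_n\setminus\{0\}$, with equality exactly for the multiples of $z_n$. Therefore $u^{n+1}=z_n$, $\mu^{n+1}=\mu_{n+1}$ and $V_{n+1}\subset H_n$. This proves the claim. Since $\lambda_1<1$, the theorem follows. □

**Remark 15** Estimate (9) fails if the preconditioner is allowed to depend on the parameter, even for the exact choice $C(\mu)=A(\mu)$.

**Proof** Use this preconditioner on the problems of Theorem 14. Then $w^n$ is a nonzero multiple of $A_n^{-1}e_n\in P_n$. It is not parallel to $z_{n-1}$, because $(A_nw^n,z_{n-1})=0$. Thus again $P_n\subset W_{n+1}\subset H_n$, and the iterates are unchanged. Now $d=1$ and $g\ge3/8$, so the factor in (9) is at most $29/32$. Taking $\kappa$ large, $\rho>29/32$, and then $N$ large, we contradict (9). □

## 8 Conclusion

For monotone nonlinear eigenvalue problems, adding the previous iterate to a frozen Rayleigh–Ritz step can turn a grid-independent method into one that stagnates for almost $N$ steps. Solving the projected nonlinear problem prevents this. With a parameter-independent preconditioner and $\lambda_1<\mu^0<\lambda_2$, the resulting conjugate gradient method has an explicit linear rate that involves neither $N$ nor any smoothness constant. Under condition (e), its exact worst-case factor is $1-1/\kappa$, however many directions are stored.

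These are worst-case statements over all orders and nonlinearities. They do not exclude faster asymptotic convergence on a fixed smooth problem. We have not determined the best factor under (a)–(d) alone: for NCGM and $\kappa_0>1$, Theorems 11 and 14 place it between $1-1/\kappa_0$ and $1-1/(4\kappa_0)$.
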